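# Short proofs for strengthened neighbourhood substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbourhood substitution is a domain-reduction rule for the binary constraint satisfaction problem (CSP). Cooper introduced three stronger rules, SS, CNS and SCSS, and proved that they preserve satisfiability. We prove this theorem without case analysis, by setting one variable aside and applying ordinary neighbourhood substitution to the others. A single four-variable reduction then shows that finding a longest elimination sequence is NP-hard for each of the three rules.

For $n$ variables, $e$ constraints and domain size $d$, we reprove the $O(ed^3)$ time bound for applying CNS until convergence, and lower the bound for SCSS from $O(end^5)$ to $O(end^4)$. We do not recover the $O(ed^3)$ bound stated for SS, and we show that the algorithm given for it can take $\Omega(d^4)$ steps on eight variables. For SS we prove $O(ed^4)$, and $O(ed^3)$ if tuples may be added to the constraints.

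## 1 Introduction

A value can be deleted from a CSP instance whenever each solution that uses it can be turned into one that does not. The basic local test of this kind is Freuder's neighbourhood substitution (NS) [7], which on binary instances can be run to convergence in $O(ed^3)$ time [1,4]. Later tests let the replacement value depend on the solution [8], or let other variables change their values too, as in the snake rules of [3,5].

Cooper [6] developed these two ideas into conditioned neighbourhood substitution (CNS) and snake substitution (SS), and combined them in snake-conditioned snake substitution (SCSS). The theorem on which that paper rests, and which we take as its main theorem, says that SCSS preserves satisfiability [6, Theorem 1]. Its proof changes all the variables at once and checks the constraints in ten subcases. The closest earlier argument, for the $\exists$snake pattern [3], also checks pairs of variables by cases.

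We transform solutions in essentially the same way, but remove the need for this check. To eliminate a value of $x_i$, first delete the variable $x_i$. In the smaller instance, each change that SCSS makes to another variable is an ordinary neighbourhood substitution, so the changes can be made one after another. Comparing values while ignoring some constraints is an old idea, found in neighbourhood partial interchangeability [2] and virtual interchangeability [10].

Section 2 restates the rules from this point of view, Section 3 proves the main theorem, and Section 4 illustrates the proof. The remaining sections treat the other theorems of [6]. Section 5 reproves its Theorem 3 (the complexity of CNS) and improves its Theorem 4 (the complexity of SCSS). It also exhibits an error in the proof of its Theorem 2 (the complexity of SS), of which we prove only two weaker forms. Section 6 obtains both of its NP-hardness results, Theorems 5 and 6, from one reduction.

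## 2 Definitions

A *binary CSP instance* $I$ has variables $x_1,\dots,x_n$, finite domains $D_1,\dots,D_n$, and a relation $R_{ij}\subseteq D_i\times D_j$ for all $i\ne j$, with $R_{ji}$ the transpose of $R_{ij}$. A *solution* assigns a value $s_i\in D_i$ to each $x_i$ so that $(s_i,s_j)\in R_{ij}$ for all $i\neq j$. We write $R_{ij}(b)$ for the set of values in the current domain $D_j$ that are compatible with $b\in D_i$. The instance $I-x_i$ is obtained by deleting $x_i$ and its constraints.

For $k\ne i$ and $c,g\in D_k$, write
$$c\preceq^i_k g\quad\text{if}\quad R_{k\ell}(c)\subseteq R_{k\ell}(g)\ \text{ for all }\ell\notin\{i,k\}.$$
This is neighbourhood substitutability in $I-x_i$: replacing $c$ by $g$ in any solution of $I-x_i$ gives a solution of $I-x_i$. For $a\in D_i$, put
$$\widehat R_{ik}(a)=\{c\in D_k : c\preceq^i_k g\ \text{ for some } g\in R_{ik}(a)\}.$$
Since $\preceq^i_k$ is reflexive, $R_{ik}(a)\subseteq\widehat R_{ik}(a)$.

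**Definition 1 ([7,6]).** Let $b\in D_i$, let $a$ range over $D_i\setminus\{b\}$, and consider the conditions
$$\exists a\ \ \forall k\ne i:\ R_{ik}(b)\subseteq Q_{ik}(a),\tag{1}$$
$$\exists j\ne i\ \ \forall c\in R_{ij}(b)\ \ \exists a:\quad c\in Q_{ij}(a)\ \text{ and }\ \forall k\notin\{i,j\}:\ R_{ik}(b)\subseteq Q_{ik}(a).\tag{2}$$
With $Q=R$, the value $b$ is *NS* if (1) holds and *CNS* if (2) holds. With $Q=\widehat R$, it is *SS* if (1) holds and *SCSS* if (2) holds.

These are the definitions of [6]. There the inclusions $R_{ik}(b)\subseteq R_{ik}(a)$ and $R_{ik}(b)\subseteq\widehat R_{ik}(a)$ are written $b\xrightarrow{ik}a$ and $b\overset{ik}{\rightsquigarrow}a$, and $c\in\widehat R_{ij}(a)$ is the clause beginning "$\exists g$" in the definition of SCSS.

## 3 Value elimination

Each of the four rules implies the following property of $b$:
$$\begin{gathered}\text{for every choice of values } c_k\in R_{ik}(b)\ (k\ne i),\text{ there is } a\in D_i\setminus\{b\}\\ \text{such that } c_k\in\widehat R_{ik}(a)\text{ for all }k\ne i.\end{gathered}\tag{3}$$
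Indeed, take the value $a$ given by (1), or by (2) with $c=c_j$. For NS and CNS, (3) even holds with $R$ in place of $\widehat R$.

**Theorem 1.** *Let $I$ be a binary CSP instance. If $b\in D_i$ is SCSS, or more generally satisfies (3), then eliminating $b$ preserves the satisfiability of $I$.*

*Proof.* Let $s$ be a solution with $s_i=b$. Apply (3) with $c_k=s_k$. We obtain $a\ne b$ and, for each $k\ne i$, a value $g_k\in R_{ik}(a)$ with $s_k\preceq^i_k g_k$.

Restrict $s$ to $I-x_i$ and replace $s_k$ by $g_k$, one variable at a time. Each replacement is a neighbourhood substitution in $I-x_i$, so we still have a solution of $I-x_i$ at the end. Every $g_k$ is compatible with $a$, so setting $x_i=a$ gives a solution of $I$ that avoids $b$. ∎

**Corollary 1.** *Eliminating an SS value or a CNS value from a binary CSP instance preserves satisfiability.*

## 4 Examples

We use two instances from [6]. The first has Boolean domains and constraints $x_1=x_2$, $x_2\vee x_3$, $x_3=x_4$ and $x_1\vee x_4$. In $I-x_1$ the only constraint on $x_2$ is $x_2\vee x_3$, so $0\preceq^1_2 1$. Hence $\widehat R_{1k}(1)=\{0,1\}$ for every $k\neq 1$, and $0\in D_1$ is SS. The proof of Theorem 1 restricts the solution $(0,0,1,1)$ to $(0,1,1)$, changes this to $(1,1,1)$, and then sets $x_1=1$.

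The second instance has domains $\{0,1,2\}$ and constraints $x_1\ne x_2$, $x_1\ne x_3$ and $x_2\ge x_3$. Here $0\preceq^1_2 1$ and $0\preceq^1_2 2$. Every value of $x_1$ is compatible with $x_2=1$ or with $x_2=2$, so $0\in D_2$ is CNS with $j=1$.

## 5 Complexity

Let $d$ be the largest domain size and $e$ the number of non-trivial constraints of the input. Let $N(i)$ be the set of $k$ for which $R_{ik}$ is initially non-trivial. An unconstrained variable can simply be assigned any value, so we assume that every $N(i)$ is non-empty. If a domain becomes empty, all remaining values are vacuously CNS and SCSS, and we delete them and stop.

While all domains are non-empty, only $j\in N(i)$ need be tried in (2). For if (2) holds with some $j\notin N(i)$, then (1) holds, and so (2) holds with every $j$.

### 5.1 Counting covers

We use counters in the manner of [11,4,6]. For $k\in N(i)$ and distinct $a,b\in D_i$, let
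$$\beta(i,k,b,a)=|R_{ik}(b)\setminus R_{ik}(a)|,\qquad \mathrm{Blk}(i,b,a)=\{k\in N(i):\beta(i,k,b,a)>0\}.$$
These are NbBlocks and BlockVars in [6]. We have $b\preceq^j_i a$ if and only if $\mathrm{Blk}(i,b,a)\subseteq\{j\}$.

Sets are stored as doubly linked lists with direct access to their nodes, and entries indexed by an eliminated value are dropped. The tables occupy $O(ed^2)$ space and are initialised in $O(ed^3)$ time. Eliminating a value of $x_k$ costs $O(|N(k)|d^2)$, so all eliminations together cost $O(ed^3)$.

For $j\in N(i)$, call $(b,c)\in D_i\times D_j$ *covered* if it has a *witness*, that is, a value $a\in D_i\setminus\{b\}$ with $b\preceq^j_i a$ and $c\in R_{ij}(a)$.

**Lemma 1.** *Along any sequence of eliminations, the covered pairs can be maintained in $O(ed^3)$ total time and $O(ed^2)$ space. Pairs change status $O(ed^3)$ times in all.*

*Proof.* Store the number of witnesses for each $(i,j,b,c)$. When $\mathrm{Blk}(i,b,a)$ reaches size one or zero, scan $N(i)$ for those $j$ for which $b\preceq^j_i a$ has just become true, and add the witness $a$ for each $c\in R_{ij}(a)$. When $a$ is eliminated, loop over $j,b,c$ to withdraw it. The sets $\mathrm{Blk}$ only shrink, so each of the $O(ed^3)$ tuples $(i,j,b,c,a)$ is added at most once and withdrawn at most once. ∎

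### 5.2 Applying CNS until convergence

For each $b\in D_i$ and $j\in N(i)$, count the $c\in R_{ij}(b)$ for which $(b,c)$ is not covered. Then $b$ is CNS exactly when one of its counters is zero. We keep a list of the zero counters and eliminate values until it is empty.

A change of status affects at most one counter, and the removal of a value of $x_j$ directly affects $O(|N(j)|d)$ counters. NS eliminations, which are signalled by an empty set $\mathrm{Blk}$, can be given precedence at no extra cost. Lemma 1 therefore yields the following.

**Theorem 2.** *On binary CSP instances, CNS can be run to convergence in $O(ed^3)$ time and $O(ed^2)$ space.*

### 5.3 Applying SCSS until convergence

For $k\in N(i)$, the definitions give
$$c\in\widehat R_{ik}(a)\iff c\in R_{ik}(a)\ \text{ or }\ (c,a)\text{ is covered}.\tag{4}$$
So $\widehat R$ can be computed in $O(ed^3)$ time. The initialisation of the CNS algorithm evaluates (2) with $Q=R$. Repeating it with $\widehat R_{ik}(a)$ in place of each $R_{ik}(a)$, and with the sets $R_{ik}(b)$ unchanged, evaluates (2) with $Q=\widehat R$. We do this afresh after each of the at most $nd$ eliminations.

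**Theorem 3.** *All SCSS values of a binary CSP instance can be found in $O(ed^3)$ time, and SCSS can be run to convergence in $O(end^4)$ time. Both tasks need $O(ed^2)$ space.*

### 5.4 Applying SS until convergence

For distinct $a,b\in D_i$, count the pairs $(k,c)$ with $k\in N(i)$ and $c\in R_{ik}(b)\setminus\widehat R_{ik}(a)$. Then $b$ is SS exactly when one of its counters is zero, and we proceed as in Section 5.2. The removal of a value of $x_k$ directly affects $O(|N(k)|d^2)$ counters. By (4), a change in the status of $(c,a)$ affects up to $d$ counters, one for each $b$. By Lemma 1, the total time is $O(ed^4)$.

The extra factor $d$ arises because $c$ can enter and leave $\widehat R_{ik}(a)$ many times. It disappears if we may add $(a,c)$ to $R_{ik}$ when $c\preceq^i_k g$ for some $g\in R_{ik}(a)$. Such an addition preserves satisfiability: a solution that uses the new tuple becomes a solution of the previous instance when $c$ is replaced by $g$.

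With additions allowed, we need only the tables $\beta$ and $\mathrm{Blk}$. For distinct $c,g\in D_k$, apply the following steps for as long as possible.

- If $\mathrm{Blk}(k,c,g)=\emptyset$, eliminate $c$ by NS.
- If $\mathrm{Blk}(k,c,g)=\{i\}$ and $\beta(k,i,g,c)>0$, find $a\in R_{ki}(g)\setminus R_{ki}(c)$ and add $(a,c)$ to $R_{ik}$.

There are at most $ed^2$ additions. Each takes $O(d)$ time and changes $O(d)$ counters. A change to $\beta(k,i,c,g)$ affects only the triples $(k,c,g)$ and $(k,g,c)$, so the list of triples to which a step applies is updated in constant time per change. Including eliminations, the total time is $O(ed^3)$.

At the end no value is NS. If $c\preceq^i_k g$ with $c\neq g$, then $\mathrm{Blk}(k,c,g)=\{i\}$, and so $R_{ki}(g)\subseteq R_{ki}(c)$. Hence $\widehat R=R$, and no value is SS. A solution of the input is recovered by undoing the additions in reverse order.

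**Theorem 4.** *Let $I$ be a binary CSP instance. Using $O(ed^2)$ space:*

*(a) SS can be run to convergence on $I$ in $O(ed^4)$ time;*

*(b) by eliminating values and adding tuples to constraints, $I$ can be transformed in $O(ed^3)$ time into an equisatisfiable instance with no SS value.*

### 5.5 The running time of the original SS algorithm

Theorem 2 of [6] states (a) with the bound $O(ed^3)$. Its algorithm [6, Fig. 10] gives precedence to NS and maintains the numbers $\mathrm{NbStops}(i,a,b,k)=|R_{ik}(b)\setminus\widehat R_{ik}(a)|$ by unit increments and decrements. The analysis counts the executions of line (3) of that algorithm, but not the loop over $b$ nested below it. The next proposition, which is not used in our other proofs, shows that this loop matters.

**Proposition 1.** *For every $m\geq 1$ there is an instance with eight variables and domains of size $O(m)$ on which SS, applied until convergence with precedence to NS, preserves arc consistency and causes at least $m^4$ unit increments of the numbers $\mathrm{NbStops}$.*

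*Proof.* Take sets $A,B,C$ of size $m$ and a sequence of values
$$\sigma=p_1,q_1,g_1,r_1,\ p_2,q_2,g_2,r_2,\ \dots,\ p_m,q_m,g_m,r_m.$$
Each term $v$ of $\sigma$ has a twin $v^+$. With $t$ ranging over $1,\dots,m$, define disjoint domains
$$D_1=A\cup B\cup\{a^+\},\qquad D_2=C\cup\{*_2,g_t,g_t^+\},$$
$$D_3=\{*_3,p_t,p_t^+\},\qquad D_4=\{*_4,q_t,q_t^+\},\qquad D_5=\{*_5,r_t,r_t^+\}.$$
Let
$$R_{12}=(B\times C)\ \cup\ (A\times\{*_2,g_1,\dots,g_m\})\ \cup\ (\{a^+\}\times\{g_1^+,\dots,g_m^+\}).$$
Among $x_2,\dots,x_5$, forbid exactly the following pairs:

- $(u,v^+)$, whenever $u$ immediately precedes $v$ in $\sigma$;
- $(p_t,g_t)$, $(c,r_t)$ and $(c,r_t^+)$, for all $t$ and all $c\in C$.

Give $W=D_1\cup\dots\cup D_5$ the partial order generated by $a<a^+$ for $a\in A$, by $c<g_t$ for $c\in C$ and all $t$, and by $v<v^+$ for $v$ in $\sigma$. Borrowing a device from [6], add variables $x_6,x_7,x_8$ with domain $W$, constrained to be pairwise equal. For $i\le5$, make $v\in D_i$ compatible with $w\in D_6$ when $w\le v$ or $w$ lies outside the initial domain $D_i$. All other constraints are trivial.

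Suppose that a prefix of $\sigma$ has been eliminated. The instance is arc consistent: the values $*_i$ provide supports among $x_2,\dots,x_5$, no maximal value of $W$ is missing, and each value of $x_1$ or $x_2$ has a support outside $\sigma$ in $R_{12}$. We show that the next term of $\sigma$ is the next value eliminated.

For $k\ge6$, every $\preceq^i_k$ is equality. So no value of $x_6,x_7,x_8$ is SS. The constraints with $x_6$ also show that any other value can be SS only by a larger value, and that $\preceq^i_k$ is contained in $\le$ for $i,k\le5$. The maximal value $*_2$ then prevents eliminations from $A$, and the maximal values in $B$ prevent eliminations from $C$. Thus only a term $v$ of $\sigma$ can be eliminated, and only by $v^+$.

The first remaining term is NS by its twin unless it is some $g_t$. In that case it is SS by its twin, since $a\preceq^2_1a^+$ for all $a\in A$.

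A later term $v$ is not NS, because its predecessor $u$ is compatible with $v$ but not with $v^+$. It can be SS only if $u^+$ can replace $u$ once the variable of $v$ is deleted. This fails if $u$ is some $g_t$, because of $R_{12}$. It also fails if the predecessor of $u$ remains, since that value belongs to a third variable. So a later term can be SS only when the first term is NS and takes precedence. The elimination sequence is therefore $\sigma$.

Finally, for $c\in C$ and a remaining $g_t$, we have $c\preceq^1_2g_t$ exactly when $p_t$ has been eliminated. So for $a\in A$, we have $c\in\widehat R_{12}(a)$ exactly when, for some $t$, $p_t$ is gone and $g_t$ remains. Each of the $m$ eliminations of a value $g_t$ thus raises $\mathrm{NbStops}(1,a,b,2)$ from $0$ to $m$ for all $m^2$ pairs $(a,b)\in A\times B$. ∎

## 6 Optimal sequences of eliminations

In [6], hardness for CNS and SCSS is derived from Set Cover, while hardness for SS is derived from Max 2-Sat using four kinds of gadget. We extend the Set Cover idea so that one instance serves for all three rules. It has four variables and unbounded domains, whereas the Max 2-Sat reduction has bounded domains.

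**Theorem 5.** *For each of SS, CNS and SCSS, finding a longest sequence of eliminations is NP-hard, even for binary CSP instances with four variables.*

*Proof.* Let $\mathcal S$ be a family of $m$ non-empty proper subsets of $U$ whose union is $U$. Computing the least size $\kappa$ of a subfamily that covers $U$ is NP-hard [9].

Let $x_0$ have domain $U$, and let $x_1,x_2,x_3$ each have as domain the disjoint union $U\cup\mathcal S\cup\{\top\}$. Indices $p\in\{1,2,3\}$ are read cyclically, and $\mathcal F_p$ denotes the members of $\mathcal S$ still in $D_p$. The constraints are as follows.

| $b\in D_p$ | $R_{p0}(b)$ | $R_{p,p+1}(b)$ | hence $R_{p,p-1}(b)$ |
|---|---|---|---|
| $u\in U$ | $\{u\}$ | $\{u\}$ | $\{u\}\cup\mathcal F_{p-1}$ |
| $S\in\mathcal F_p$ | $S$ | $U$ | $\{\top\}$ |
| $\top$ | $U$ | $\mathcal F_{p+1}\cup\{\top\}$ | $\{\top\}$ |

Suppose that only members of $\mathcal S$ have been eliminated so far. The table gives three facts.

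1. The relation $\preceq^p_0$ is equality, since $x_{p+1}=u$ forces $x_0=u$.
2. For $u\in U$ and $i\ne p-1$, $u\preceq^i_p g$ implies $g=u$, since $x_{p-1}=u$ forces $x_p=u$. For $i=p-1$, it holds exactly when $g=u$ or $g$ is a member of $\mathcal F_p$ containing $u$.
3. For $i\ne0$, $\top\preceq^i_p g$ implies $g=\top$, since no other value is compatible with all of $D_0$.

*Only members of $\mathcal S$ can be eliminated.* For $b=u\in U$, in any of the four domains, take every $c_k=u$ in (3). By fact 2, the value $a$ must be compatible with $x_1=u$ (if $i=0$) or with $x_{p-1}=u$ (if $i=p$). This forces $a=u$. For $b=\top\in D_p$, take $c_{p-1}=c_{p+1}=\top$ and any $c_0$. By fact 3, $a$ is compatible with $x_{p+1}=\top$, which forces $a=\top$. So (3) fails in both cases, and by induction the three facts hold throughout.

*SS and SCSS.* Suppose that $S$ is eliminated from $\mathcal F_p$ while some $u\in U$ lies in no member of $\mathcal F_{p+1}$. For $v\in S$, apply (3) with
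$$c_0=v,\qquad c_{p+1}=u,\qquad c_{p-1}=\top.\tag{5}$$
By facts 1–3, the resulting value $a\ne S$ is compatible with these three values themselves. By the table, it is a member of $\mathcal F_p$ containing $v$. Thus an elimination from $\mathcal F_p$ leaves $\bigcup\mathcal F_p$ unchanged unless $\mathcal F_{p+1}$ covers $U$. Hence one of the three families always covers $U$, and there are at most $3m-\kappa$ eliminations.

Conversely, if $\mathcal F_{p+1}$ covers $U$, then $U\subseteq\widehat R_{p,p+1}(\top)$ by fact 2, so every $S\in\mathcal F_p$ is SS by $\top$, and hence also SCSS. We can therefore reduce $\mathcal F_1$ to a minimum cover, then empty $\mathcal F_2$, and then empty $\mathcal F_3$. For both rules the optimum is $3m-\kappa$.

*CNS.* Here (3) holds with $R$ in place of $\widehat R$. So the choice (5), with any $u\in U$, shows that $S$ can be eliminated from $\mathcal F_p$ only if the other members of $\mathcal F_p$ cover $S$. This condition is also sufficient, by (2) with $j=0$. The optimum is therefore $3(m-\kappa)$.

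In each case the length of a longest sequence determines $\kappa$, and the instance is built in polynomial time. ∎

## 7 Discussion and Conclusion

SS and SCSS are obtained from NS and CNS by closing the constraints at one variable under neighbourhood substitution in the rest of the instance. This description proves their validity directly, and the resulting condition (3) also gives the upper bounds in the hardness reduction.

Proposition 1 refutes the $O(ed^3)$ analysis of the SS algorithm of [6], but does not exclude a faster algorithm. We leave open whether SS can be run to convergence in $O(ed^3)$ time without adding tuples.

## References

1. Bellicha, A., Capelle, C., Habib, M., Kökény, T., Vilarem, M.-C.: CSP techniques using partial orders on domain values. In: ECAI Workshop on Constraint Satisfaction Issues Raised by Practical Applications (1994)
2. Choueiry, B.Y., Noubir, G.: On the computation of local interchangeability in discrete constraint satisfaction problems. In: AAAI, pp. 326–333 (1998)
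3. Cohen, D.A., Cooper, M.C., Escamocher, G., Živný, S.: Variable and value elimination in binary constraint satisfaction via forbidden patterns. J. Comput. Syst. Sci. 81(7) (2015). arXiv:1502.03796
4. Cooper, M.C.: Fundamental properties of neighbourhood substitution in constraint satisfaction problems. Artif. Intell. 90, 1–24 (1997)
5. Cooper, M.C.: Beyond consistency and substitutability. In: CP (2014)
6. Cooper, M.C.: Strengthening neighbourhood substitution. arXiv:2007.06282 (2020). Theorem and figure numbers refer to this version.
7. Freuder, E.C.: Eliminating interchangeable values in constraint satisfaction problems. In: AAAI, pp. 227–233 (1991)
8. Freuder, E.C., Wallace, R.J.: Replaceability and the substitutability hierarchy for constraint satisfaction problems. In: GCAI, pp. 51–63 (2017)
9. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
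10. Likitvivatanavong, C., Yap, R.H.C.: Many-to-many interchangeable sets of values in CSPs. In: ACM SAC (2013)
11. Mohr, R., Henderson, T.C.: Arc and path consistency revisited. Artif. Intell. 28, 225–233 (1986)
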